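\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Sharp redundancy bounds for randomized Kaczmarz\\ with an adversarial majority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed linear solver can survive an adversarial majority by sending each equation to several workers and taking the mode of their answers. If the honest fraction $\alpha$ leads every group of adversaries by a margin $\gamma$, the mode needs about $\gamma^{-2}$ workers per equation. We determine how many are really needed, with no limit on the number of error categories. When $\alpha$ is known and $1/(2\alpha)$ is not an integer, the threshold is $(r+o(1))\ln(1/\gamma)/\ln\ln(1/\gamma)$, where $r=\lfloor 1/(2\alpha)\rfloor$. Above it, a Kaczmarz method driven by the \emph{parity} of the number of distinct answers converges linearly. Below it, arbitrarily small noise makes the solution unidentifiable. For $\ln(1/\gamma)\lesssim n\le\gamma^{-2}$ workers per equation, the optimal number of iterations has order $(n\gamma^2)^{-r}$. When the honest fraction varies unpredictably between equations, the threshold rises to $\ln^{2-o(1)}(1/\gamma)$ and the optimal number of iterations becomes quasi-polynomial. All lower bounds hold for arbitrary algorithms.
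\end{abstract}

\section{Introduction}
Redundancy is the standard defense against adversarial workers, and it is the main cost of that defense. Li, Huang and Needell \cite{LHN} used it to run the randomized Kaczmarz (RK) method when most workers are adversarial. Their server sends a row to $n$ random workers, groups equal answers, and follows the largest group. This leaves a basic question open. \emph{How large must $n$ be, and what does a smaller $n$ cost in iterations?}

We study this question in the following model. The unknown is $x^*\in\mathbb{R}^d$, with $\|x^*\|\le R$. Each iteration brings an equation $(a,b)$, where
\[
b=\ip{a}{x^*}+\xi,\qquad |\xi|\le\sigma .
\]
The rows $a$ are i.i.d.\ unit vectors with $\mu:=\min_{\|u\|=1}\E|\ip au|>0$. The server knows $a$ but not $b$.

An adversary who knows $x^*$, the equation and the whole past chooses a probability distribution $P$ on $\mathbb{R}$, which describes the answers of the workers. The server then receives at most $n$ independent samples $y_i\sim P$, or equivalently the residuals $y_i-\ip ax$ at its iterate $x$. The atoms of $P$ other than $b$ are the error categories. Their number is not limited, and $P$ may also have a non-atomic part. Workers are anonymous, so there is no block-list. For $0<\gamma<\alpha$ we consider two restrictions on $P$:
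\begin{align*}
\textbf{Model A (known rate):}\quad &P(b)\ge\alpha,\qquad P(v)\le\alpha-\gamma\quad\text{for all }v\ne b;\\
\textbf{Model B (varying rate):}\quad &P(b)\ge\alpha,\qquad P(v)\le P(b)-\gamma\quad\text{for all }v\ne b.
\end{align*}
Model A contains the setting of \cite{LHN}, with workers sampled with replacement and distinct errors in distinct categories. There $\alpha=1-p$ for the adversary rate $p$, and $\gamma=\alpha-\max_\ell p_\ell$ for the category fractions $p_\ell$. Model B lets the honest fraction depend on the row, as in \cite{HLN}, and hides it from the server.

Let $T^*(n)$ be the least $T$ with the following property. For some $\sigma>0$, some algorithm that uses $T$ equations has error at most $R/2$ with probability at least $7/8$, for every $x^*$ and every adversary. The \emph{redundancy threshold} is
\[
n^*=\min\{n:\ T^*(n)<\infty\}.
\]

The mode is expensive when the margin is small. Suppose that $\alpha\le1/3$ and that three groups have fractions $\alpha,\alpha-\gamma,\alpha-\gamma$. Their counts are within $O(\sqrt n\gamma)$ of exchangeable in total variation, so the mode is honest with probability at most $1/3+O(\sqrt n\gamma)$. It is therefore usually wrong until $n$ has order $\gamma^{-2}$.

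\subsection{Contribution}
Fix $\alpha$, and put $L=\ln(1/\gamma)$ and $r=\lfloor 1/(2\alpha)\rfloor$. Table~\ref{tab:main} summarizes Theorems~\ref{thm:A} and~\ref{thm:B}.

\begin{table}[h]\centering
\begin{tabular}{||c|c|c||}\hline
&Threshold $n^*$&Optimal iteration count $T^*(n)$\\\hline
Model A, $\alpha\le1/2$&$(r+o(1))\,L/\ln L$&$\Theta\big((n\gamma^2)^{-r}\big)$\\\hline
Model B, $\alpha<1/3$&between $cL^2/\ln L$ and $CL^2$&$\exp\big(\Theta(\ln^2(1/(n\gamma^2)))\big)$\\\hline
\end{tabular}
\caption{Dependence on $n$ and $\gamma$ for a fixed row distribution. The constant $r$ in the first threshold assumes that $1/(2\alpha)$ is not an integer. The theorems give the ranges of $n$.}\label{tab:main}
\end{table}

We draw three conclusions.
(i) With a known rate, a simple parity rule needs exponentially less redundancy than the mode, and its iteration count is polynomial in $1/\gamma$. For $1/2\le p<3/4$ it asks fewer than four workers per row on average, and its total number of answers has order $\gamma^{-2}$.
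(ii) This rule attains the threshold, including its constant, and the optimal tradeoff between redundancy and iterations.
(iii) Knowledge of the rate is essential for this gain. In Model B, every method whose iteration count is polynomial in $1/\gamma$ needs $n\ge\gamma^{-2+o(1)}$, so the mode is then nearly optimal.

\subsection{Related work}
\noindent\textbf{Kaczmarz method.}
Strohmer and Vershynin \cite{SV} proved linear convergence of RK. Quantile methods \cite{HNRS,BCC} tolerate a minority of corrupted equations. Jeong, Needell and Rebrova \cite{JNR} showed that sign updates with geometrically decaying steps converge nearly linearly from one answer per row when $p<1/2$. Our outer iteration is a version of theirs, and like them we analyze it by the drift method of \cite{Hajek}. What is new is the choice of direction when $p\ge1/2$.

\medskip\noindent\textbf{Distributed computing.}
Repetition schemes such as \cite{DRACO} decode by majority. The closest works, \cite{LHN,HLN}, allow an adversarial majority. Without a block-list, their error bounds contain a horizon that grows with the adversaries' errors, and they give no lower bound on redundancy. The sample complexity of identifying a mode is studied in \cite{SCKG}; our rules avoid identifying it. List-decodable regression \cite{KKK} also allows an adversarial majority, but returns several candidates.

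\medskip\noindent\textbf{Polynomial methods.}
Poissonization and moment matching are standard in distribution testing \cite{Val}. Our rule for Model B adapts the use of Newman's approximation \cite{Newman} by Beigel, Reingold and Spielman \cite{BRS}. The lower bound for Model B is related to degree lower bounds for intersections of halfspaces \cite{OS,Sherstov}. We obtain the quantitative form that we need from the moment indeterminacy of discrete lognormal laws \cite{Leipnik}.

\section{Algorithm}
For an answer $v$, let $s(v)=1$ if $v>\ip ax$ and $s(v)=-1$ otherwise. We call $s(v)$ the \emph{side} of $v$. A \emph{rule} turns the answers into a number $\psi\in[-1,1]$. It has \emph{advantage} $\lambda>0$ if $s(b)\,\E\psi\ge\lambda$ for every admissible $P$ and every value of $\ip ax$. Algorithm~\ref{alg:rk} accepts any such rule.

\begin{algorithm}[h]
\caption{Distributed RK with a rule of advantage $\lambda$}\label{alg:rk}
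\begin{algorithmic}[1]
\STATE \textbf{Input}: accuracy $\varepsilon<R$, failure probability $\delta<1$
\STATE Set $x=0$, $\rho=\lambda\mu$, $K=\lceil\log_2(R/\varepsilon)\rceil$, $\ell=\ln(101K/\delta)$
\FOR{$k=0,\dots,K-1$}
\STATE Set $\eta=\rho R2^{-k}/(4\ell)$
\STATE Repeat $\lceil24\ell/\rho^2\rceil$ times: draw a row $a$, compute $\psi$, and update $x\leftarrow x+\eta\psi a$
\ENDFOR
\STATE \textbf{Output}: $x$
\end{algorithmic}
\end{algorithm}

\subsection{The parity rule}
This rule is for Model A. It has an integer parameter $j\ge1$. Let $m_j$ be the median of the Gamma$(j,1)$ distribution, and put $\theta=\alpha-\gamma/2$ and $\nu=m_j/\theta$.

Draw $M\sim\mathrm{Poisson}(\nu)$. If $M>n$, ask nobody and set $\psi=0$. Otherwise ask $M$ workers, and call a value \emph{popular} if at least $j$ of them return it. With $N_\pm$ the number of popular values on side $\pm1$, set
\begin{equation}\label{eq:parity}
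\psi=\tfrac12\big((-1)^{N_-}-(-1)^{N_+}\big).
\end{equation}
With one popular value, the rule follows the mode. With two, it abstains. With three that are split two to one, it moves toward the \emph{single} value. For $j=1$ it simply counts distinct answers, and $\nu=(\ln2)/\theta$.

The choice of $\nu$ makes a value popular with probability above $1/2$ exactly when it is the honest one. The honest side is then the only side whose parity has negative mean.

For example, let the honest fraction be $0.40$, and let two categories of fractions $0.35$ and $0.25$ lie on the opposite side. One worker gives $s(b)\E s(y)=-0.2$. The parity rule with $j=1$ and $n=\infty$ asks $1.85$ workers on average and gives $s(b)\E\psi\approx+0.029$, by \eqref{eq:product} below.

\subsection{The tournament rule}
This rule is for Model B. Put
\[
k_0=\lceil2/\alpha\rceil,\qquad q=\lceil\log_9(4k_0)\rceil,\qquad J=\lceil\log_2(1/(n\gamma^2))\rceil,\qquad D=qk_0^2(J+1).
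\]
Let $S$ be the set of values that make up at least a fraction $\alpha/2$ of the first $\lfloor n/2\rfloor$ answers. Then $|S|\le k_0$. If $S$ is empty, set $\psi=0$. From the other answers form $D$ batches of size $m=\lfloor n/(2D)\rfloor$.

For distinct $u,v\in S$, each batch gives a comparison $\sgn(\#u-\#v)\in\{-1,0,1\}$. Call its mean $g_{uv}$, so that $g_{vu}=-g_{uv}$. Define
\[
W(z)=\prod_{i=0}^{J}\Big(\frac{z+2^{-i}}2\Big)^{2q},\qquad
F=\sum_{\tau}s(\tau)\prod_{u\to v\text{ in }\tau}\frac{W(g_{uv})}2 .
\]
The sum runs over all tournaments $\tau$ on $S$. The sign $s(\tau)$ is the side of the vertex that beats all others, or $0$ if there is no such vertex.

As a polynomial in the $g_{uv}$, $F$ has degree at most $D$, and its coefficients have absolute sum at most $1$. To obtain $\psi$, replace the factors of each monomial by comparisons from different batches. Then $|\psi|\le1$ and $\E[\psi\mid S]=F$.

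\section{Theoretical Results}
Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change from line to line. We assume that $\gamma$ is small enough in terms of $\alpha$; in particular $\gamma\le\alpha/2$.

\begin{theorem}[Known rate]\label{thm:A}
Consider Model A with $\alpha\le1/2$.
\begin{enumerate}
\item[(a)] If $1/(2\alpha)$ is not an integer, then $n^*=(r+o(1))L/\ln L$ as $\gamma\to0$. If it is an integer, then $r-1-o(1)\le n^*\ln L/L\le r+o(1)$.
\item[(b)] Fix $\kappa_0>0$, let $\gamma$ be small also in terms of $\kappa_0$, and let $n\ge(r+\kappa_0)L/\ln L$. The parity rule with $j=1$ asks fewer than $1/\alpha$ workers on average and has advantage $c\gamma^r$.
\item[(c)] For $CL\le n\le\gamma^{-2}$,
\[
c\,(n\gamma^2)^{-r}\le T^*(n)\le C\mu^{-2}(n\gamma^2)^{-r}.
\]
The lower bound holds for all $n\le\gamma^{-2}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Varying rate]\label{thm:B}
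Consider Model B with $\alpha<1/3$. Then $cL^2/\ln L\le n^*\le CL^2$. For $CL^2\le n\le c\gamma^{-2}$,
\[
\exp\Big(c\ln^2\frac1{n\gamma^2}\Big)\le T^*(n)\le\mu^{-2}\exp\Big(C\ln^2\frac1{n\gamma^2}\Big).
\]
The lower bound holds for all $n\le c\gamma^{-2}$. In particular, if $T^*(n)\le\gamma^{-O(1)}$, then $n\ge\gamma^{-2}e^{-O(\sqrt L)}$.
\end{theorem}

The upper bounds are attained by Algorithm~\ref{alg:rk} and allow arbitrary noise $|\xi|\le\sigma$. The lower bounds hold for every row distribution and every $\sigma>0$, with independent noise uniform on $[-\sigma,\sigma]$.

\subsection{Advantage of the Rules}
\begin{lemma}\label{lem:H}
Let $H(u)=1-2\Prob(\mathrm{Poisson}(m_ju)\ge j)$ for $u\ge0$. Then $H(u)$ has the sign of $1-u$, and
\[
|H(u)|\ge\tfrac13\min\{1,\sqrt j\,|u-1|\},\qquad H(u)\ge e^{-4u}\ \text{ for }u\le\tfrac14 .
\]
\end{lemma}
\begin{proof}
Let $G$ and $f$ be the distribution function and density of Gamma$(j,1)$. Then $H(u)=1-2G(m_ju)$, which gives the sign. The density is log-concave, hence so are $G$ and $1-G$. Bounding their logarithms by the tangent lines at $m_j$ gives
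\[
|H(u)|\ge1-\exp\big(-2m_jf(m_j)|u-1|\big).
\]
By \cite{CR}, $z=j-m_j$ lies in $(0,1/3)$. Therefore $j\ln(1-z/j)+z\ge-1/12$. Together with $j!\le e\,j^{j+1/2}e^{-j}$, this gives
\[
m_jf(m_j)=j\,m_j^je^{-m_j}/j!\ge e^{-13/12}\sqrt j\ge\sqrt j/3 ,
\]
and the first bound follows. Markov's inequality and $m_j<j$ give $H(u)\ge1-2u$, which implies the second.
\end{proof}

\begin{lemma}\label{lem:parity}
In Model A, the parity rule satisfies
\[
s(b)\,\E\psi\ge c\min\{1,\sqrt j\gamma\}^r-(e\nu/n)^n .
\]
\end{lemma}
\begin{proof}
We have $\Prob(M>n)\le\nu^n/n!\le(e\nu/n)^n$, so it suffices to treat the rule without the cap on $M$. The answers then form a Poisson process of intensity $\nu P$, and the counts of different values are independent. Hence
\begin{equation}\label{eq:product}
\E(-1)^{N_\pm}=E_\pm\prod_{v:\,s(v)=\pm1}H\big(P(v)/\theta\big).
\end{equation}
The product runs over atoms. The factor $E_\pm$ comes from the non-atomic mass $t_\pm$ on that side. It equals $e^{-2\nu t_\pm}$ for $j=1$ and $1$ for $j\ge2$, so $E_\pm\ge e^{-4t_\pm/\theta}$.

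Only the factor with $v=b$ is negative. By \eqref{eq:parity},
\[
s(b)\,\E\psi=\tfrac12\big(|\E(-1)^{N_+}|+|\E(-1)^{N_-}|\big).
\]
It remains to bound one of the two terms from below.

Put $t_0=1/(2r+2)<\alpha$. At most $2r+1$ atoms have mass above $t_0$, so one side contains at most $r$ of them. On that side, Lemma~\ref{lem:H} gives the following bounds.
\begin{itemize}
\item An atom of mass above $t_0$ has $|P(v)-\theta|\ge\gamma/2$. Its factor has absolute value at least $\frac16\min\{1,\sqrt j\gamma\}$.
\item There are at most $4/\theta$ atoms with mass in $(\theta/4,t_0]$. Each has a factor of at least $(\theta-t_0)/3\ge c$.
\item The remaining atoms and the non-atomic part together contribute at least $e^{-4/\theta}$.
\end{itemize}
Multiplying these bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:tour}
In Model B, for $CL^2\le n\le c\gamma^{-2}$, the tournament rule has advantage $e^{-CJ^2}$.
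\end{lemma}
\begin{proof}
Since $J\le3L+1$, we have $m\ge cn/J\ge1$. Suppose that $b\in S$, and let $v\in S\setminus\{b\}$.

Condition on the number $h$ of answers in a batch that equal $b$ or $v$. Each of them equals $b$ with probability $1/2+z$, where $z\ge\gamma/2$. For $h\in\{2l+1,2l+2\}$, the mean of the comparison is
\[
2(2l+1)\binom{2l}{l}\int_0^z\big(\tfrac14-w^2\big)^l\,dw\ \ge\ c\sqrt h\,\gamma .
\]
The identity is the usual integral formula for a binomial tail. The inequality restricts the integral to $w\le\gamma/2$ and uses $l\gamma^2\le1/2$. Moreover $\E\sqrt h\ge\E h/\sqrt m\ge\alpha\sqrt m$. Since $n\gamma^2$ is small, we obtain
\[
g_{bv}\ge c\sqrt{n\gamma^2/J}\ge n\gamma^2\ge2^{-J}.
\]

Let $2^{-J}\le z\le1$. Then $|2^{-i}-z|\le2^{-i}+z$ for all $i$, and $|2^{-i}-z|\le(2^{-i}+z)/3$ for some $0\le i\le J$. Thus $0\le W(-z)\le9^{-q}W(z)$.

Orient each pair independently, choosing $u\to v$ with probability proportional to $W(g_{uv})$. Then $F=Z\,\E s(\tau)$, where
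\[
Z=\prod_{\{u,v\}}\frac{W(g_{uv})+W(-g_{uv})}2\ge\Big(\frac{W(0)}2\Big)^{k_0^2}\ge e^{-CJ^2}.
\]
The vertex $b$ beats all others with probability at least $1-k_09^{-q}\ge3/4$. Hence $s(b)F\ge Z/2$.

Finally, the Chernoff bound gives $\Prob(b\notin S)\le e^{-\alpha\lfloor n/2\rfloor/8}$. This is at most a tenth of the lower bound on $Z$ when $n\ge CL^2$ with $C$ large.
\end{proof}

\subsection{Convergence Guarantee}
\begin{theorem}\label{thm:conv}
Suppose that the rule has advantage $\lambda$ and that $\sigma\le\rho\varepsilon/(16\ell)$. With probability at least $1-\delta$, Algorithm~\ref{alg:rk} returns $x$ with $\|x-x^*\|\le\varepsilon$. It uses $K\lceil24\ell/(\lambda\mu)^2\rceil$ iterations.
\end{theorem}

The size of the adversaries' errors plays no role, and every accuracy is attainable for a consistent system. For rows uniform on the sphere, $\mu^2\ge2/(\pi d)$, so the dependence on the dimension is that of RK. For a matrix $A$ of full column rank, with rows sampled as in \cite{SV} and then normalized, $\mu\ge\sigma_{\min}^2(A)/\|A\|_F^2$.

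\begin{proof}
Suppose that phase $k$ starts with error at most $R2^{-k}$. We show that it ends with error at most $R2^{-k-1}$, except with probability $\delta/K$.

Write $g=\ip a{x-x^*}$. If $|g|>\sigma$, then $s(b)=-\sgn g$, so $\E[\psi g\mid a]\le-\lambda|g|$. Otherwise $\psi g\le\sigma\le-\lambda|g|+2\sigma$. Put $z=(x-x^*)/\eta$, and let primes denote the next iteration. Since $\sigma\le\eta/4$, conditionally on the past,
\[
\E\|z'\|^2\le\|z\|^2-2\rho\|z\|+2 .
\]
Let $V=(\|z\|^2+4/\rho^2)^{1/2}$. Then $|V'-V|\le1$. By concavity of the square root and $\|z\|\ge V-2/\rho$,
\[
\E V'-V\le\frac{1-\rho\|z\|}V\le-\rho+\frac3V .
\]
Put $w=\rho V/2\ge1$ and $\beta=\rho^2/8\le1/8$. Hoeffding's lemma gives $\E e^{w'-w}\le\exp(\beta(6/w-3))$. Treating $w\ge3$ and $w<3$ separately, we get
\[
\E e^{w'}\le e^{-\beta}e^w+e^3(e^{3\beta}-e^{-\beta}).
\]
The fixed point of this recursion is $e^3(1+e^\beta+e^{2\beta}+e^{3\beta})<100$. The phase starts with $w\le2\ell+1\le3\ell$ and has at least $3\ell/\beta$ steps, so it ends with $\E e^w\le101$. By Markov's inequality, $w\le\ell$ except with probability $\delta/K$. In that case $\|x-x^*\|\le2\ell\eta/\rho=R2^{-k-1}$.
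\end{proof}

\subsection{Lower Bounds}
Fix a unit vector $u$ and the two candidate solutions $x^\pm=\pm Ru$. A \emph{profile} is a pair $(U,V)$ of finite lists of nonnegative masses with total at most $1$. It defines a distribution $P$ as follows.
\begin{itemize}
\item Each mass in $U$ is placed at $\ip a{x^+}+\xi$, and each mass in $V$ at $\ip a{x^-}+\xi$. Every mass receives its own independent $\xi$, uniform on $[-\sigma,\sigma]$.
\item The remaining mass, called \emph{filler}, is spread uniformly on $[0,1]$.
\end{itemize}
The atoms are almost surely distinct. We call the profile \emph{positive} if its largest mass lies in $U$ and the masses obey the model when that one is declared honest. It then describes a legitimate equation and adversary for $x^*=x^+$. \emph{Negative} profiles are defined with $V$ and $x^-$.

The \emph{pattern} of $n$ answers records which of them come from $U$, from $V$ and from the filler, and which are equal. Given the row and the pattern, the law of the answers does not depend on the profile.

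Let $\Pi_+$ and $\Pi_-$ be finitely supported distributions on positive and negative profiles, and let $\mathcal P_\pm$ be the resulting laws of the pattern. Under $x^\pm$, the adversary draws a fresh profile from $\Pi_\pm$ for each equation. An algorithm with error at most $R/2$ distinguishes $x^+$ from $x^-$. Success probability $7/8$ therefore requires $\mathrm{TV}(\mathcal P_+^{\otimes T},\mathcal P_-^{\otimes T})\ge3/4$. Subadditivity and Pinsker's inequality give
\begin{equation}\label{eq:test}
T^*(n)\ge\frac{3}{4\,\mathrm{TV}(\mathcal P_+,\mathcal P_-)},\qquad
T^*(n)\ge\frac1{\mathrm{KL}(\mathcal P_+\|\mathcal P_-)} .
\end{equation}

The next lemma shows that many small categories can erase a small statistical difference completely. It gives both threshold lower bounds.

\begin{lemma}\label{lem:dust}
Let $0<s\le\alpha/2$, and suppose that all profiles in the supports of $\Pi_\pm$ have total mass at most $1-s$. If $\Delta:=\mathrm{TV}(\mathcal P_+,\mathcal P_-)<(s/(400n))^n$, then $T^*(n)=\infty$.
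\end{lemma}
\begin{proof}
For a pair of integer partitions $\pi=(\pi',\pi'')$, let $\mathsf m_\pi(U,V)=\mathsf m_{\pi'}(U)\,\mathsf m_{\pi''}(V)$ be the product of the monomial symmetric polynomials. Let $|\pi|$ be its degree. We use three facts.
\begin{enumerate}
\item[(i)] The probability of a pattern is a polynomial of degree at most $n$, symmetric in $U$ and in $V$. It is a fixed linear combination of the $\mathsf m_\pi$ with $|\pi|\le n$.
\item[(ii)] On every profile, $\sum_{|\pi|=k}\mathsf m_\pi\le1$.
\item[(iii)] $\sum_{|\pi|\le n}|\E_+\mathsf m_\pi-\E_-\mathsf m_\pi|\le2n\Delta$, where $\E_\pm$ is expectation under $\Pi_\pm$.
\end{enumerate}
For (ii), the sum is at most the $k$th power of the total mass. For (iii), the probability that the first $k=|\pi|$ answers follow a fixed filler-free pattern of shape $\pi$ is a positive integer multiple of $\mathsf m_\pi$. For fixed $k$ these events are disjoint.

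Put $h=s/n$. Let $\mathcal D$ be the set of profiles with $n$ entries in each list, all multiples of $h$, and with total at most $s$. Appending $Y\in\mathcal D$ to a profile $X$ in the support of $\Pi_\pm$ keeps it positive or negative, because the new masses are at most $\alpha/2\le\alpha-\gamma$.

Consider the vectors $(\mathsf m_\pi(X\cup Y))_{|\pi|\le n}$ for positive $X$ and for negative $X$. If the convex hulls of these two finite sets meet, then (i) gives two mixtures with the same pattern law, and $T^*(n)=\infty$.

Suppose instead that they are disjoint. Then some $g=\sum_{|\pi|\le n}c_\pi\mathsf m_\pi$ is positive on the first family and negative on the second. Let $\Gamma=\max_\pi3^{|\pi|}|c_\pi|>0$ and $g_\pm(Y)=\E_\pm g(X\cup Y)$. The identity
\[
\mathsf m_\pi(X\cup Y)=\sum_{\varphi\sqcup\chi=\pi}\mathsf m_\varphi(X)\,\mathsf m_\chi(Y)
\]
shows that $g_\pm=\sum_\chi c^\pm_\chi\mathsf m_\chi$, with $c_\chi^\pm=\sum_\varphi c_{\varphi\sqcup\chi}\,\E_\pm\mathsf m_\varphi$.

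At an index $\chi$ attaining $\Gamma$, fact (ii) bounds the terms with $\varphi\ne\emptyset$ by $|c_\chi|\sum_{k\ge1}3^{-k}=|c_\chi|/2$. Hence
\begin{equation}\label{eq:big}
|c_\chi^+|\ge3^{-n}\Gamma/2 .
\end{equation}
On $\mathcal D$ we have $g_+>0>g_-$. By (ii) and (iii),
\begin{equation}\label{eq:small}
0<g_+<g_+-g_-\le2n(n+1)\Delta\Gamma\qquad\text{on }\mathcal D .
\end{equation}

Now regard $g_+$ as a polynomial of degree at most $n$ in the $2n$ entries $Y_i$. Each $c_\chi^+$ is one of its coefficients. Newton's interpolation formula reads
\[
g_+(Y)=\sum_{\mathbf k\in\mathbb{Z}_{\ge0}^{2n},\ |\mathbf k|\le n}(\partial_h^{\mathbf k}g_+)(0)\prod_i\binom{Y_i/h}{k_i},
\]
where $\partial_h$ denotes forward differences of step $h$. The sum has $\binom{3n}n\le8^n$ terms. Each difference is at most $2^n\max_{\mathcal D}|g_+|$ in absolute value. The coefficients of each product have absolute sum at most $h^{-n}$. Therefore $|c_\chi^+|\le(16/h)^n\max_{\mathcal D}|g_+|$.

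Combining this with \eqref{eq:big}, \eqref{eq:small} and $4n(n+1)\le8^n$ gives $\Delta\ge(s/(384n))^n$, a contradiction.
\end{proof}

To estimate distances between pattern laws, we use profiles with a fixed number of entries, of masses $\bar t(1+f_i)$. Here $\bar t$ is fixed, and the random numbers $f_i$ satisfy $\sum_if_i=0$ and $|f_i|\le\kappa\le1/2$.

Reveal the index $z$ of the entry behind each answer, with $z=0$ and $f_0=0$ for the filler. This can only increase TV and KL. Let $Q$ be the law of $z$ when all $f_i$ vanish. Relative to $Q^{\otimes n}$, the indices have densities $\Lambda_\pm=\E_\pm\prod_{l\le n}(1+f_{z_l})$.

Expand this product over subsets of $\{1,\dots,n\}$. Different subsets give orthogonal terms, since $\E_Qf_z=0$. Hence
\begin{equation}\label{eq:L2}
4\,\mathrm{TV}(\mathcal P_+,\mathcal P_-)^2\le\|\Lambda_+-\Lambda_-\|^2_{L^2(Q^{\otimes n})}\le\sum_{k\ge1}\frac{n^k}{k!}\Delta_k^2 .
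\end{equation}
Here $\Delta_k\le2\kappa^k$ is the largest absolute difference between $\E_+$ and $\E_-$ on a monomial of degree $k$ in the $f_i$.

\begin{lemma}\label{lem:lowA}
Let $r'\ge1$ be an integer with $2r'\alpha\le1$, and let $n\le\gamma^{-2}$. In Model A there are $\Pi_\pm$ with total mass at most $2r'\alpha$ and
\[
\mathrm{KL}(\mathcal P_+\|\mathcal P_-)\le C(n\gamma^2)^{r'}.
\]
\end{lemma}
\begin{proof}
Put $w=\gamma/(1-\cos(\pi/r'))$. For $0\le i<r'$, let
\[
A_i=\alpha-w\Big(1-\cos\frac{2i\pi}{r'}\Big),\qquad
B_i=\alpha-w\Big(1-\cos\frac{(2i+1)\pi}{r'}\Big).
\]
Then $A_0=\alpha$, and all other masses lie in $(0,\alpha-\gamma]$. Under $\Pi_+$, let $U$ and $V$ be independent uniform permutations of $A$ and $B$. Under $\Pi_-$, exchange $A$ and $B$.

For $r'=1$, the divergence between the laws of the indices is $n\gamma\ln(\alpha/(\alpha-\gamma))\le Cn\gamma^2$.

Let $r'\ge2$. For $k<r'$, the sum $\sum_i\cos^k(\phi+2i\pi/r')$ does not depend on $\phi$. So $A$ and $B$ have equal power sums in degrees below $r'$, and every symmetric polynomial of such a degree agrees on them. Take $\bar t$ to be their common mean, so that $\kappa\le C\gamma$. The expectation of a monomial is a symmetric polynomial in $A$ times one in $B$. Hence $\Delta_k=0$ for $k<r'$, and \eqref{eq:L2} gives
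\[
\|\Lambda_+-\Lambda_-\|^2\le4(n\kappa^2)^{r'}e^{n\kappa^2}.
\]
Also $\E_-f_i=0$ for each $i$. Jensen's inequality and $\ln(1+f)\ge f-f^2$ give $\Lambda_-\ge e^{-n\kappa^2}$. Finally, KL is at most the $\chi^2$-divergence, which is at most $e^{n\kappa^2}\|\Lambda_+-\Lambda_-\|^2$.
\end{proof}

In Model B the adversary can also hide the scale on which the largest groups differ. This lets three groups match a growing number of moments.

\begin{lemma}\label{lem:lowB}
Let $\alpha<1/3$ and $n\le c\gamma^{-2}$. In Model B there are $\Pi_\pm$ with total mass $(1+3\alpha)/2<1$ and
\[
\mathrm{TV}(\mathcal P_+,\mathcal P_-)\le\exp\big(-c\ln^2(1/(n\gamma^2))\big).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: equal moments.} Let
\[
\omega=\sum_{i\text{ odd}}8^{-i^2}\Big/\sum_{i\text{ even}}8^{-i^2}<\tfrac13 ,
\]
where the sums run over $\mathbb Z$. For $z\in\{\pm\omega,\pm1/\omega\}$, let $\mathcal L_z$ be the law of $\sgn(z)\,64^i$. The integer $i$ has probability proportional to $8^{-i^2}$, and is restricted to be even if $|z|=\omega$ and odd otherwise. Since $8^{-i^2}64^{ik}=8^{k^2}8^{-(i-k)^2}$, the $k$th moment of $\mathcal L_z$ is $8^{k^2}$ for even $k$ and $8^{k^2}z$ for odd $k$.

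Under the positive hypothesis, put $(z_1,z_2)=(\omega,\omega)$. Under the negative hypothesis, let
\[
(z_1,z_2)=\begin{cases}
(1/\omega,-\omega)\text{ or }(-\omega,1/\omega)&\text{with probability }2\omega^2/(1-\omega^2)\text{ each},\\
(-1/\omega,-1/\omega)&\text{with probability }4\omega^4/(1-\omega^2)^2,\\
(-\omega,-\omega)&\text{otherwise.}
\end{cases}
\]
The listed probabilities sum to $4\omega^2/(1-\omega^2)^2<1$. Direct substitution shows that $\E z_1=\E z_2=\omega$ and $\E z_1z_2=\omega^2$ under both hypotheses.

Given $(z_1,z_2)$, draw $X_0\sim\mathcal L_{z_1}$ and $Y_0\sim\mathcal L_{z_2}$ independently. All mixed moments of $(X_0,Y_0)$ agree under the two hypotheses. Yet both coordinates are positive under the first, and at least one is negative under the second.

\emph{Step 2: truncation.} Put $\zeta=\sqrt n\gamma$. Let $I$ be the largest integer with $2\cdot64^{2I}\le\zeta^{-1/2}$, so that $I=\Theta(\ln(1/\zeta))$. Condition on both exponents lying in $[-I,I]$. The discarded event has probability at most $C8^{-I^2}$.

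A monomial of degree $k$ in $(X_0,Y_0)$ has second moment at most $8^{4k^2}$. By Cauchy--Schwarz, conditioning changes its mean by at most $C8^{2k^2-I^2/2}$. For $k\le I/4$, the conditional moments under the two hypotheses therefore differ by at most $C8^{-I^2/4}$.

\emph{Step 3: profiles.} Put $X=\gamma64^IX_0$, $Y=2\gamma64^IY_0$ and $w=2\gamma64^{2I}$. Then $|X|$, $|Y|$ and $|X-Y|$ are all at least $\gamma$, while $|X|,|Y|\le w\le\sqrt{\zeta/n}$. With $\bar t=(\alpha+1/3)/2$, define
\[
U=\Big(\bar t+\frac{X+Y}3\Big),\qquad V=\Big(\bar t+\frac{Y-2X}3,\ \bar t+\frac{X-2Y}3\Big).
\]
The mass in $U$ exceeds the two masses in $V$ by $X$ and $Y$. The largest of the three masses is at least $\bar t>\alpha$ and leads the others by at least $\gamma$. It lies in $U$ exactly when $X,Y>0$. So the profile is positive under the first hypothesis and negative under the second.

Apply \eqref{eq:L2} with $\kappa=w/\bar t$, so that $n\kappa^2\le C\zeta$. Each $f_i$ is a linear form in $(X_0,Y_0)$ whose coefficients have absolute sum at most $\kappa$. Hence $\Delta_k\le C\kappa^k8^{-I^2/4}$ for $k\le I/4$. Using $\Delta_k\le2\kappa^k$ for larger $k$, we obtain
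\[
4\,\mathrm{TV}^2\le C8^{-I^2/2}+C(C\zeta)^{I/4}\le\exp\big(-c\ln^2(1/\zeta)\big)
\]
when $\zeta$ is small enough.
\end{proof}

\subsection{Proofs of the Main Theorems}
By Theorem~\ref{thm:conv} with $\varepsilon=R/2$ and $\delta=1/8$, a rule of advantage $\lambda$ gives $T^*(n)\le C(\lambda\mu)^{-2}$. We also use that $T^*(n)$ is nonincreasing in $n$.

\begin{proof}[Proof of Theorem~\ref{thm:A}]
For $j=1$ we have $\nu=(\ln2)/\theta<1/\alpha$. If $n\ge(r+\kappa_0)L/\ln L$, then
\[
(e\nu/n)^n\le\gamma^{\,r+\kappa_0-o(1)}=o(\gamma^r).
\]
Lemma~\ref{lem:parity} now gives (b) and the upper bounds in (a).

For the upper bound in (c), take $j=\lfloor n\theta/8\rfloor$. Then $\nu\le n/8$, so $(e\nu/n)^n\le e^{-n}$. For $n\ge CL$, Lemma~\ref{lem:parity} gives advantage $c(n\gamma^2)^{r/2}$. The lower bound in (c) follows from \eqref{eq:test} and Lemma~\ref{lem:lowA} with $r'=r$.

For the lower bounds in (a), let $r'$ be the largest integer with $2r'\alpha<1$. It equals $r$, unless $1/(2\alpha)$ is an integer, in which case it equals $r-1$. We may assume that $r'\ge1$. Fix $0<\kappa_0<1$, and take
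\[
n=\lfloor(r'-\kappa_0)L/\ln L\rfloor,\qquad s=\min\{\alpha/2,\,1-2r'\alpha\}.
\]
Lemma~\ref{lem:lowA} and Pinsker's inequality give $\mathrm{TV}\le\gamma^{\,r'-o(1)}$, whereas $(s/(400n))^n=\gamma^{\,r'-\kappa_0+o(1)}$. By Lemma~\ref{lem:dust}, $T^*(n)=\infty$ for small $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
The upper bounds follow from Lemma~\ref{lem:tour}. The lower bound on $T^*(n)$ follows from Lemma~\ref{lem:lowB} and \eqref{eq:test}, and solving it for $n$ gives the last assertion.

For $n\le L^2$, Lemma~\ref{lem:lowB} gives $\mathrm{TV}\le e^{-cL^2}$. Take $s=\min\{\alpha/2,(1-3\alpha)/2\}$ and $n=\lfloor c'L^2/\ln L\rfloor$, with $c'$ small in terms of $\alpha$. Then $\mathrm{TV}<(s/(400n))^n$, and Lemma~\ref{lem:dust} gives $T^*(n)=\infty$.
\end{proof}

\section{Conclusion}
We have determined how much redundancy is needed to solve a linear system when the honest workers form only a plurality. If the adversary rate is known, the parity rule reaches the threshold of order $\ln(1/\gamma)/\ln\ln(1/\gamma)$ and the optimal tradeoff with the number of iterations. If the rate varies unpredictably, polylogarithmic redundancy still permits convergence, but a polynomial iteration count requires nearly as many workers as the mode.

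The lower bounds use anonymous workers and fresh equations with nonzero noise, however small. We do not claim them for exactly consistent systems or for methods that track workers over time. Our iteration counts are optimal in $n$ and $\gamma$, but we do not claim that the factor $\mu^{-2}$ is optimal. The remaining gaps in the thresholds are a factor $\ln\ln(1/\gamma)$ in Model B, the range $1/3\le\alpha\le1/2$ in that model, and the constant in Model A when $1/(2\alpha)$ is an integer.

\begin{thebibliography}{99}\small
\bibitem{BCC} E.~Battaglia, J.-F.~Cai, J.~Chen, A.~Ma, D.~Needell and T.~Wu. Quantile randomized Kaczmarz for streaming linear systems with Massart noise. arXiv:2608.27968, 2026.
\bibitem{BRS} R.~Beigel, N.~Reingold and D.~Spielman. PP is closed under intersection. \emph{J. Comput. System Sci.}, 50, 1995.
\bibitem{CR} J.~Chen and H.~Rubin. Bounds for the difference between median and mean of gamma and Poisson distributions. \emph{Statist. Probab. Lett.}, 4, 1986.
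\bibitem{DRACO} L.~Chen, H.~Wang, Z.~Charles and D.~Papailiopoulos. DRACO: Byzantine-resilient distributed training via redundant gradients. \emph{ICML}, 2018.
\bibitem{HNRS} J.~Haddock, D.~Needell, E.~Rebrova and W.~Swartworth. Quantile-based iterative methods for corrupted systems of linear equations. \emph{SIAM J. Matrix Anal. Appl.}, 43, 2022.
\bibitem{Hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.}, 14, 1982.
\bibitem{HLN} L.~Huang, X.~Li and D.~Needell. Randomized Kaczmarz in adversarial distributed setting. arXiv:2302.14615, 2023.
\bibitem{JNR} H.~Jeong, D.~Needell and E.~Rebrova. Stochastic gradient descent for streaming linear and rectified linear systems with adversarial corruptions. arXiv:2403.01204, 2024.
\bibitem{KKK} S.~Karmalkar, A.~Klivans and P.~Kothari. List-decodable linear regression. \emph{NeurIPS}, 2019.
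\bibitem{Leipnik} R.~Leipnik. The lognormal distribution and strong non-uniqueness of the moment problem. \emph{Theory Probab. Appl.}, 26, 1981.
\bibitem{LHN} X.~Li, L.~Huang and D.~Needell. Distributed randomized Kaczmarz for the adversarial workers. arXiv:2203.00095, 2022.
\bibitem{Newman} D.~J.~Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.
\bibitem{OS} R.~O'Donnell and R.~Servedio. New degree bounds for polynomial threshold functions. \emph{Combinatorica}, 30, 2010.
\bibitem{SCKG} D.~Shah, T.~Choudhury, N.~Karamchandani and A.~Gopalan. Sequential mode estimation with oracle queries. \emph{AAAI}, 2020.
\bibitem{Sherstov} A.~Sherstov. The intersection of two halfspaces has high threshold degree. \emph{SIAM J. Comput.}, 42, 2013.
\bibitem{SV} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15, 2009.
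\bibitem{Val} P.~Valiant. Testing symmetric properties of distributions. \emph{SIAM J. Comput.}, 40, 2011.
\end{thebibliography}
\end{document}
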